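\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bb}{\mathsf{b}}

\title{\bf A Donsker Theorem for the Metric Distribution Function in Every Separable Metric Space, up to a Critical Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metric distribution function (MDF) records the probabilities of balls, and inference based on it relies on a Gaussian approximation of its empirical version. Existing Donsker theorems limit the size of the space through VC or entropy conditions. We drop these conditions and limit the number of centers instead. Take $n$ observations from any Borel law on any separable metric space, and $N$ i.i.d.\ centers independent of them. If $N=O(n)$, the MDF process can be coupled with its Gaussian counterpart so that the error tends to zero uniformly over these centers and all radii. This growth rate is exact, since every faster rate fails on some compact space. For nonrandom centers and $2\le N\le n$, the worst-case error is of order $\sqrt{N/n}$ up to a power of $\log(en/N)$. The main tool is a sup-norm Gaussian coupling for sums of bounded i.i.d.\ vectors whose error bound depends on the dimension and the sample size only through their ratio. We then justify the multiplier bootstrap for Lipschitz functionals of the process, and obtain asymptotically valid confidence bands for the MDF centered at the observations themselves.
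\end{abstract}

\section{Introduction}

For covariance matrices, shapes, curves and distributions, a distance is often the only structure that the analyst is willing to use. Wang et al.\ (2024) proposed to base inference for such objects on the metric distribution function (MDF), which gives the probability of the ball with a prescribed center and boundary point. Their program has three parts, as on the real line. The MDF should determine the law, the empirical MDF (EMDF) should converge to it, and the estimation error should be approximately Gaussian.

The last two parts are not equally well understood. At the observed points, the EMDF is uniformly consistent with no restriction on the space or the law (their Corollary~3). The Donsker property, in contrast, is proved when the balls form a VC class (their Theorem~4), or under an entropy bound together with bounded densities of the distances (their Corollary~4). The limit theorems for distance profiles in Dubey et al.\ (2024) and Chen and Dubey (2024) also assume entropy bounds. Some restriction is unavoidable if all centers are used. For instance, balls shatter almost every sample from a Gaussian law of infinite rank on a Hilbert space, so that even the uniform law of large numbers fails.

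In practice the EMDF is evaluated at finitely many centers, and their number is usually comparable to the sample size. We therefore leave the space and the law arbitrary and ask how many centers the Gaussian approximation can support. For i.i.d.\ centers independent of the data, the answer is exactly $O(n)$. For nonrandom centers, and uniformly over all spaces and laws, it is exactly $o(n)$. Thus the natural choice, a reference sample as large as the data set, lies at the threshold.

Two lines of earlier work are close to this question. The first approximates probabilities of rectangles, and hence laws of maxima, in very high dimension (Chernozhukov et al., 2013, 2017, 2026). It allows far more than $n$ fixed centers, but it does not approximate the process itself. The second constructs couplings. Koml\'os et al.\ (1975) treat what amounts to one center, and Cattaneo and Yu (2024) review and improve the extensions to classes of functions of bounded complexity. For general bounded vectors in $\mathbb{R}^p$, Yurinskii's coupling in the sup norm, in its usual second-order form, needs $p$ to be smaller than $\sqrt n$; see Cattaneo et al.\ (2022), and Cattaneo et al.\ (2026) for higher orders. The Wasserstein bounds of Zhai (2018) and Eldan et al.\ (2020) allow $p$ to approach $n$ within logarithmic factors, but they control the error averaged over coordinates. Ruan (2026) studies the mean squared errors of the individual coordinates.

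Reaching the threshold requires control of the \emph{largest} coordinate with no loss at all that grows with $n$. This is the difference between a random coloring and the theorem of Spencer (1985) in discrepancy theory. We combine the martingale method of Eldan et al.\ (2020) with an idea from algorithmic discrepancy, where a random walk is steered away from the constraints that it is about to violate (Lovett and Meka, 2015; Bansal et al., 2022). In our setting the walk has no freedom, because both of its marginal laws are prescribed. What we steer is the correlation between the two driving Brownian motions.

Section~\ref{sec:def} defines the MDF process and its coupling error. Section~\ref{sec:theory} states the main theorems, Section~\ref{sec:methods} derives bootstrap procedures, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material that follows.

\section{The MDF process and its coupling error}\label{sec:def}

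\subsection{Notations}

Fix $K\ge1$, and let $\M=\prod_{k=1}^K\M_k$ be a product of separable metric spaces $(\M_k,d_k)$. The case $K=1$ is a single metric space. For $u\in\M$ and $r\in[0,\infty)^K$, the joint ball is
\[
\bar B(u,r)=\{x\in\M: d_k(u_k,x_k)\le r_k \text{ for all }k\}.
\]
Let $X_1,\dots,X_n$ be i.i.d.\ with Borel law $\mu$ and empirical measure $\mu_n$. Writing $e(u,v)=(d_k(u_k,v_k))_{k\le K}$, the MDF and the EMDF of Wang et al.\ (2024) are
\[
F^M_\mu(u,v)=\mu\{\bar B(u,e(u,v))\},\qquad F^M_{\mu,n}(u,v)=\mu_n\{\bar B(u,e(u,v))\}.
\]
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend at most on $K$ and on any parameter shown as a subscript.

\subsection{Coupling error}

Let $\zeta_1,\dots,\zeta_n$ be standard normal variables, independent of each other and of the data, with average $\bar\zeta$. The MDF process and its multiplier version are
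\[
\G_n(u,r)=\sqrt n\,(\mu_n-\mu)\{\bar B(u,r)\},\qquad
\G_n^*(u,r)=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_i-\bar\zeta)\,I\{X_i\in\bar B(u,r)\}.
\]
Let $\G_\mu$ be the centered Gaussian process with the same covariance as $\G_n$. For a list of centers $\bu=(u_1,\dots,u_N)$, put
\[
\|H\|_{\bu}=\max_{i\le N}\,\sup_r|H(u_i,r)|.
\]
We take the supremum over rational $r$ to ensure measurability. Nothing is lost, since at each center the three processes have versions that are continuous from above in $r$. In particular,
$\|\G_n\|_\bu\ge\sqrt n\max_i\sup_v|F^M_{\mu,n}(u_i,v)-F^M_\mu(u_i,v)|$.

\begin{definition}
The coupling error $\Delta_n(\bu)$ is the infimum of those $\epsilon>0$ for which $\G_n$ and $\G_\mu$, at the centers $\bu$, can be constructed on one probability space with
\[
\Pr\{\|\G_n-\G_\mu\|_\bu>\epsilon\}\le\epsilon .
\]
The bootstrap coupling error $\Delta_n^*(\bu)$ is defined in the same way with $\G_n^*$ in place of $\G_n$, with the added requirement that $\G_\mu$ be independent of $X_1,\dots,X_n$.
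\end{definition}

Both errors are at most $1$. For a fixed class of sets, the Donsker property can be expressed through such couplings (Dudley and Philipp, 1983). The coupling form remains meaningful when the set of centers grows and there is no tight limit.

\section{Theoretical analysis of the EMDF at many centers}\label{sec:theory}

\subsection{The critical number of centers}

Our main result has no condition on the metrics or the laws beyond separability.

\begin{theorem}[The Donsker property at the critical number of centers]\label{thm:critical}
Let $(N_n)$ be a sequence of positive integers.
\begin{enumerate}
\item[(a)] Suppose that $N_n=O(n)$. Let $\mu$ and $\nu$ be any Borel probability measures on any $\M$, and let $U_1,U_2,\dots$ be i.i.d.\ with law $\nu$, independent of the data. Then, for almost every such sequence of centers,
\[
\Delta_n(U_1,\dots,U_{N_n})\to0\quad\text{and}\quad\Delta^*_n(U_1,\dots,U_{N_n})\to0 .
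\]
\item[(b)] Suppose that $N_n/n$ is unbounded. Then there are a countable compact metric space and a law $\mu$ on it such that, with $\nu=\mu$,
\[
\limsup_{n\to\infty}\Delta_n(U_1,\dots,U_{N_n})=1\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Part (a) covers functional data of any roughness, Wasserstein spaces of any dimension, and arbitrary Riemannian manifolds. It allows atoms and ties. The centers may come from a reference sample, from the other group in a two-sample problem, or from one half of a split sample.

The convergence in (a) cannot be uniform in $\mu$ when $N_n$ is of order $n$. The next theorem gives the worst case.

\begin{theorem}[The worst-case coupling error]\label{thm:worst}
Let $1\le N\le n$. For every $\M$, every $\mu$ and every list $\bu$ of $N$ centers,
\[
\max\{\Delta_n(\bu),\Delta_n^*(\bu)\}\le C\sqrt{\frac Nn}\,\Big(\log\frac{en}N\Big)^{(3K+5)/2}.
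\]
If $N\ge2$, there are a finite metric space, a law $\mu$ and a list $\bu$ with $\Delta_n(\bu)\ge c\sqrt{N/n}$. Consequently, $\Delta_n\to0$ uniformly over spaces, laws and lists of $N_n$ centers if and only if $N_n=o(n)$.
\end{theorem}

\begin{remark}
The essential feature of this bound is that it depends on $N$ and $n$ only through $N/n$. If the errors at different centers behaved like independent normal variables of size $\sqrt{N/n}$, their maximum would carry a factor $\sqrt{\log N}$. With that factor, or any other that grows with $n$, the bound would not locate the threshold. For one center and $K=1$, Koml\'os et al.\ (1975) have a better power of the logarithm.
\end{remark}

\subsection{A Gaussian coupling in the sup norm}

The upper bounds come from a result about arbitrary bounded functions. In this subsection $X_1,\dots,X_n$ are i.i.d.\ with law $P$ on any measurable space, and $f=(f_1,\dots,f_p)$ is a measurable map into $[-1,1]^p$ with covariance matrix $\Sigma$. Put
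\[
S=\frac1{\sqrt n}\sum_{i=1}^n\{f(X_i)-Pf\},\qquad S^*=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\{f(X_i)-Pf\}.
\]

\begin{theorem}[The sup-norm coupling theorem]\label{thm:coupling}
Let $a\ge2$ be an integer, $\theta\in[1/n,1/e]$ and $L=\log(1/\theta)$. Let $m_j\in[1/n,1]$ satisfy $Pf_j^2\le m_j$, and put $\mathcal C=\{j:m_j>\theta^4\}$. Suppose that
\begin{equation}\label{eq:cond}
\sum_{j=1}^pm_j^a\le\frac n\theta\qquad\text{and}\qquad\sum_{j\in\mathcal C}f_j(x)^2\le n\theta\quad\text{for all }x.
\end{equation}
Then $S$ can be coupled with $G\sim N(0,\Sigma)$ so that, with probability at least $1-\theta$,
\begin{equation}\label{eq:concl}
|S_j-G_j|\le C_aL^{5/2}\min(\theta^{1/2},m_j^{1/8})\quad\text{for all }j\le p.
\end{equation}
The same holds for $S^*$ in place of $S$, with $G$ independent of $X_1,\dots,X_n$.
\end{theorem}

Only the coordinates in $\mathcal C$ count toward the second condition in \eqref{eq:cond}. There may be many more than $n$ coordinates with small second moments. This is what lets us treat all radii, and more centers than observations. The simplest special case identifies the range of dimensions in which the central limit theorem holds in the sup norm.

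\begin{corollary}\label{cor:clt}
Let $2\le p\le n$. Let $\pi(p,n)$ be the supremum, over all laws of $f(X_1)$ on $[-1,1]^p$, of the Prokhorov distance in the sup norm between the law of $S$ and $N(0,\Sigma)$. Then
\[
c\sqrt{p/n}\le\pi(p,n)\le C\sqrt{p/n}\,\{\log(en/p)\}^{5/2}.
\]
\end{corollary}

The proof of Theorem~\ref{thm:coupling} reveals $S$ and $G$ gradually, as continuous martingales. At each instant we must couple two Gaussian increments with slightly different covariances. A fixed coupling gives each coordinate in $\mathcal C$ an error variance of order $\theta$, up to powers of $L$ (Lemma~\ref{lem:base}). Under that coupling a small fraction of the coordinates may still exceed the tolerance. Lemmas~\ref{lem:glue} and~\ref{lem:kyfan} show that the few coordinates near the tolerance can be coupled much more accurately, whichever they are, at the cost of a constant factor for the others. A barrier function turns this into the bound on the maximum.

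\section{MDF based statistical methods}\label{sec:methods}

\subsection{Bootstrap for Lipschitz functionals}

Let $T$ be a measurable functional with $|T(H)-T(H')|\le\|H-H'\|_\bu$. For $0<\alpha<1$, let $\hat q$ be the $(1-\alpha)$-quantile of $T(\G_n^*)$ given the data.

\begin{proposition}\label{prop:lip}
If $\epsilon>\max\{\Delta_n(\bu),\Delta_n^*(\bu)\}$, then
\[
\Pr\{T(\G_n)>\hat q+2\epsilon\}\le\alpha+3\sqrt\epsilon,\qquad
\Pr\{T(\G_n)\ge\hat q-2\epsilon\}\ge\alpha-3\sqrt\epsilon .
\]
\end{proposition}

We may let $\epsilon\to0$ under Theorem~\ref{thm:critical}(a), or under Theorem~\ref{thm:worst} when $N=o(n)$. The functional may change with $n$ and need not be convex. For example, it may be the $k$th largest of the $N$ Kolmogorov distances $\sup_r|H(u_i,r)|$, for any $k$. This gives bands that are allowed to fail at $k-1$ centers.

\subsection{Confidence bands at the observed points}

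The concentration inequality of Wang et al.\ (2024) uses the observations $\mathbf X=(X_1,\dots,X_n)$ as centers. Given these centers, $\G_n$ is no longer random, so Theorem~\ref{thm:critical} does not apply directly. For the supremum, however, we show that the observations can be replaced by $n$ independent centers. Let $\hat q$ now be the $(1-\alpha)$-quantile of $\|\G_n^*\|_{\mathbf X}$ given the data.

\begin{proposition}\label{prop:own}
For every $\M$, every $\mu$ and every $\epsilon>0$,
\[
\limsup_{n\to\infty}\Pr\{\|\G_n\|_{\mathbf X}\ge\hat q+\epsilon\}\le\alpha\le\liminf_{n\to\infty}\Pr\{\|\G_n\|_{\mathbf X}\ge\hat q-\epsilon\}.
\]
\end{proposition}

Hence the band $F^M_{\mu,n}(X_i,v)\pm(\hat q+\epsilon)/\sqrt n$ covers $F^M_\mu(X_i,v)$ for all $i\le n$ and all $v\in\M$, with asymptotic probability at least $1-\alpha$. The second inequality shows that its width cannot be reduced appreciably.

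\section{Conclusion and Discussion}\label{sec:end}

The Gaussian approximation of the EMDF needs no geometric assumption when it is evaluated at $O(n)$ i.i.d.\ centers independent of the data, and this number cannot be increased in general. Entropy conditions are needed only to go beyond it.

Three limitations should be noted. The powers of the logarithm in Theorem~\ref{thm:worst} and Corollary~\ref{cor:clt} are not claimed to be optimal. When the observations serve as their own centers, we treat only the supremum statistic. Finally, our results concern the estimation of the MDF. Whether the MDF determines the law is a separate question, which does depend on the geometry.

\appendix
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a matrix, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_*$ is the trace norm, and $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. A subscript $I$ denotes restriction to the indices in $I$.

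We use the following form of Bernstein's inequality (Pinelis, 1994, Theorem~4.1). If $Y_1,\dots,Y_n$ are i.i.d.\ in a Hilbert space with $|Y_i|\le h$, then for $q\ge2$,
\begin{equation}\label{eq:bern}
\Big\|\,\Big|\frac1n\sum_i(Y_i-\E Y_i)\Big|\,\Big\|_q\le C\Big(\sqrt{\frac{q\,\E|Y_1|^2}n}+\frac{qh}n\Big).
\end{equation}

\subsection{Martingale embedding}

Assume the hypotheses of Theorem~\ref{thm:coupling}. We show that $S$ and $S^*$ are terminal values of continuous martingales $(S_t)_{t\ge0}$ with $S_0=0$, $d\langle S\rangle_t=A_t\,dt$ and the following property.

\medskip
\noindent(M) For each $t$, $A_t=n^{-1}\sum_{i=1}^nC_{i,t}$, where the matrices $C_{i,t}$ are i.i.d.\ and positive semidefinite, and
\[
\E C_{i,t}=B_t:=e^{-t}\Sigma,\qquad(C_{i,t})_{jj}\le4,\qquad\sum_{j\in\mathcal C}(C_{i,t})_{jj}\le4n\theta .
\]

For $S^*$, put the data in the initial $\sigma$-field $\mathcal F_0$. Write $\zeta_i=\int_0^\infty e^{-t/2}d\beta_{i,t}$ with independent Brownian motions $\beta_i$. Then (M) holds with $C_{i,t}=e^{-t}\{f(X_i)-Pf\}\{f(X_i)-Pf\}^\top$.

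For $S$, we may assume that $f$ takes finitely many values. In general we round each $f_j$ toward zero, which preserves the hypotheses, and take a weak limit of the couplings; the event \eqref{eq:concl} is closed. So let $P$ live on a finite set. Let $(P_t)$ be the Wright--Fisher diffusion without mutation started at $P$ (Ethier and Kurtz, 1986, Section~8.2). It is a continuous martingale in the simplex with
\[
d\langle P_tg,P_tg'\rangle=\operatorname{Cov}_{P_t}(g,g')\,dt .
\]
It\^o's formula gives $\E\operatorname{Cov}_{P_t}(g,g')=e^{-t}\operatorname{Cov}_P(g,g')$. Hence $P_\infty$ is the point mass at a random point with law $P$. Take $n$ independent copies $P_{i,t}$ and set $S_t=n^{-1/2}\sum_i(P_{i,t}-P)f$. Then (M) holds with $C_{i,t}=\operatorname{Cov}_{P_{i,t}}(f)$.

It remains to prove that, under (M) and the first condition in \eqref{eq:cond}, $S_\infty$ satisfies \eqref{eq:concl} with probability at least $1-\theta$ for some $G\sim N(0,\Sigma)$ independent of $\mathcal F_0$.

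\subsection{Coupling Gaussian increments}

For positive semidefinite $A$ and $B$, let $\bb(A,B)$ be the minimum of $\E|Z-Y|^2$ over jointly Gaussian centered pairs with covariances $A$ and $B$. Its square root is the Bures--Wasserstein metric (Bhatia et al., 2019). For weights $w_j\ge0$ and $W=\operatorname{diag}(w)$, put
\begin{equation}\label{eq:procr}
\bb_w(A,B)=\bb(W^{1/2}AW^{1/2},W^{1/2}BW^{1/2})=\min_O\|W^{1/2}(A^{1/2}-B^{1/2}O)\|_F^2,
\end{equation}
where $O$ ranges over orthogonal matrices. We need two elementary bounds.

First, adding independent noise shows that $\bb_w(A,A+R)\le\tr(WR)$ for $R\succeq0$. Splitting $A-B$ into its positive and negative parts gives
\begin{equation}\label{eq:b1}
\bb(A,B)\le2\|A-B\|_* .
\end{equation}
Second, suppose that $B$ is invertible and $A=B+H+H^\top\succeq0$. If $Y\sim N(0,B)$, then $Y+HB^{-1}Y$ has covariance $A+HB^{-1}H^\top$. By the triangle inequality,
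\begin{equation}\label{eq:b2}
\bb_w(A,B)\le4\tr(WHB^{-1}H^\top).
\end{equation}

Put $\sigma_j^2=\theta$ for $j\in\mathcal C$, and $\sigma_j^2=m_j$ otherwise.

\begin{lemma}\label{lem:base}
Assume (M), and let $q\ge\max(L,2)$. For each $t$ there are random variables $v_j(t)\ge0$ such that
\[
\bb_w(A_t,B_t)\le\sum_jw_jv_j(t)\ \text{ for all }w,\qquad\|v_j(t)\|_q\le Cq^2\sigma_j^2e^{-t/(2q)}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $t$. Any coupling of some of the coordinates extends to all of them, and for each added coordinate we may take $v_j=2(A_{jj}+B_{jj})$. We do so for $j\notin\mathcal C$, and for all $j$ if $t>L$.

To bound these $v_j$, suppose that $\E A_{jj}\le me^{-s}$ with $m\ge1/n$ and $s\ge0$. Then \eqref{eq:bern} gives $\|A_{jj}\|_{2q-1}\le Cqm$, so
\[
\E A_{jj}^q\le(\E A_{jj})^{1/2}(\E A_{jj}^{2q-1})^{1/2}\le(Cqm)^qe^{-s/2}.
\]
Apply this with $(m,s)=(m_j,t)$ for $j\notin\mathcal C$, and with $(m,s)=(\theta,t-L)$ for $j\in\mathcal C$ and $t>L$. Since $L\le q$, the required bound follows.

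Now let $t\le L$ and restrict all matrices to $\mathcal C$. Put $\Xi=A-B$, $B'=B+\theta\,\Id$ and $R=\lceil L/\log2\rceil$. Let $\Pi_k$ be the spectral projection of $B'$ for $[2^k\theta,2^{k+1}\theta)$ when $0\le k<R$, and let $\Pi_R$ be that for $[2^R\theta,\infty)$. Define
\[
T_k=\tfrac12\Pi_k+\sum_{l>k}\Pi_l,\qquad H=\sum_k\Pi_k\,\Xi\,T_k .
\]
Then $H+H^\top=\Xi$. Add $\theta\,\Id$ to both covariances and apply \eqref{eq:b2}. This shows that we may take
\[
v_j=8\theta+8|B'^{-1/2}H^\top e_j|^2,
\]
where $e_j$ is the $j$th basis vector.

The vector $B'^{-1/2}H^\top e_j$ is the centered average of the i.i.d.\ vectors
\[
Y_i=\sum_kB'^{-1/2}T_kC_i\Pi_ke_j .
\]
The operator norm of $B'^{-1/2}T_k$ is at most $(2^k\theta)^{-1/2}$, and that of $C_i$ is at most $4n\theta$. Hence $|Y_i|\le Cn\sqrt\theta$. Also $C_i^2\preceq4n\theta\,C_i$, so
\[
\E|C_i\Pi_ke_j|^2\le4n\theta\,\langle\Pi_ke_j,B\Pi_ke_j\rangle .
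\]
The inner product is at most $2^{k+1}\theta|\Pi_ke_j|^2$ for $k<R$. For $k=R$ it is at most $B_{jj}\le1\le2^R\theta$. Therefore
\[
(\E|Y_i|^2)^{1/2}\le C\sqrt{n\theta}\,\Big(1+\sum_k|\Pi_ke_j|\Big)\le C\sqrt{n\theta L}.
\]
Now \eqref{eq:bern} with exponent $2q$ gives $\|v_j\|_q\le C\theta(qL+q^2)\le Cq^2\theta$. Finally, $e^{-t/(2q)}\ge e^{-1/2}$ for $t\le L$.
\end{proof}

The next lemma is deterministic. It bounds the cost of adding $k$ coordinates to a coupling.

\begin{lemma}\label{lem:glue}
Let $A$ and $B$ be positive semidefinite $p\times p$ matrices, let $I$ contain all but $k$ of the indices, and let $0<\theta\le1$. Then
\[
\bb(A,B)\le C\gamma,\qquad\text{where }\ \gamma=\bb(A_I,B_I)+\theta\tr B_I+\theta^{-1}\|A-B\|_{(k)} .
\]
\end{lemma}

\begin{proof}
We may assume that $k\ge1$ and, by continuity, that $B$ is invertible. Put $\Xi=A-B$ and $r=k+\lceil k/\theta\rceil$. Then $r\le3k/\theta$, so $\|\Xi\|_{(r)}\le3\gamma$. If $r\ge p$, the claim follows from \eqref{eq:b1}.

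Otherwise, let $\Pi$ project onto the span of $r$ leading eigenvectors of $B$, and let $\lambda$ be the $(r+1)$th largest eigenvalue. By interlacing, $B_I$ has at least $r+1-k$ eigenvalues that are at least $\lambda$. Hence $k\lambda\le\theta\tr B_I\le\gamma$.

By gluing optimal couplings, construct jointly Gaussian centered vectors $Z,Y,Y_1$ with covariances $A,B,\Pi B\Pi$ such that
\begin{equation}\label{eq:g1}
\E|Z_I-Y_I|^2=\bb(A_I,B_I),\qquad\E|\Pi Z-Y_1|^2\le2\|\Pi\,\Xi\,\Pi\|_*\le6\gamma .
\end{equation}
Let $Q=\lambda(B+\lambda\,\Id)^{-1}$. The block inversion formula gives $Q=Q_1+Q_2$, where $Q_1$ is $\lambda(B_I+\lambda\,\Id)^{-1}$ padded with zeros and $Q_2\succeq0$ has rank $k$. Since $Q_2\preceq Q\preceq\Id$ and $B^{1/2}QB^{1/2}\preceq\lambda\,\Id$, we have $\tr(Q_2B)\le k\lambda$ and $\tr(Q_2\Xi)\le\|\Xi\|_{(k)}$. Thus
\[
\E\langle Z-Y,Q(Z-Y)\rangle\le\bb(A_I,B_I)+2\tr\{Q_2(A+B)\}\le C\gamma .
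\]
Moreover $2Q\succeq(\Id-\Pi)+\lambda B^{-1}\Pi$, so
\begin{equation}\label{eq:g2}
\E|(\Id-\Pi)(Z-Y)|^2+\lambda\,\E|B^{-1/2}\Pi(Z-Y)|^2\le C\gamma .
\end{equation}

Put $Y'=Y_1+(\Id-\Pi)Y$. By \eqref{eq:g1} and \eqref{eq:g2}, $\E|Z-Y'|^2\le C\gamma$. As $(\Id-\Pi)B\Pi=0$, the covariance of $Y'$ is $B+H+H^\top$ with
\[
H=\E\big[(\Id-\Pi)Y\,(Y_1-\Pi Y)^\top\big].
\]
The covariance of $(\Id-\Pi)Y$ is at most $\lambda\,\Id$. Bessel's inequality therefore gives
\[
\tr(HB^{-1}H^\top)\le\lambda\,\E|B^{-1/2}(Y_1-\Pi Y)|^2\le C\gamma .
\]
The last step uses \eqref{eq:g1}, \eqref{eq:g2} and $\lambda B^{-1}\Pi\preceq\Id$. Now \eqref{eq:b2} and the triangle inequality finish the proof.
\end{proof}

The last lemma bounds the final term of $\gamma$ simultaneously for all the weights that will occur.

\begin{lemma}\label{lem:kyfan}
Let $b\ge8$ and $q\ge2b$. Let $z_j\ge0$ satisfy $\sum_jz_j^q\le n$, and put $\omega_j=z_j^{q-1}(1+z_j)^3$ and $k=\#\{j:z_j>2\}$. For every symmetric matrix $\Theta$,
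\[
\big\|(\sqrt{\omega_j\omega_l}\,\Theta_{jl})_{j,l}\big\|_{(k)}\le16\cdot2^{-q/4}\,n^{3/2-1/b}\Big(\sum_{j,l}|\Theta_{jl}|^{2b}\Big)^{1/(2b)}.
\]
\end{lemma}

\begin{proof}
Order the indices so that $z_1\ge z_2\ge\cdots$. Write the matrix as $T+T^\top$ with $T$ upper triangular. Let $\Lambda$ be diagonal with entries $\Lambda_j=\max(z_j,1)^{q/4}$. By the singular value inequality for products and the Cauchy--Schwarz inequality,
\[
\|T\|_{(k)}\le\Big(\sum_{j\le k}\Lambda_j^2\Big)^{1/2}\|\Lambda^{-1}T\|_F\le2^{-q/4}n^{1/2}\|\Lambda^{-1}T\|_F .
\]
For $j\le l$ we have $\Lambda_j^{-2}\le\Lambda_j^{-1}\Lambda_l^{-1}$. Also $\omega_j/\Lambda_j\le8z_j^{q(1-1/b)}$. Indeed, the left side is at most $8z_j^{q-1}$ when $z_j\le1$, and at most $8z_j^{3q/4+2}\le8z_j^{7q/8}$ when $z_j\ge1$. H\"older's inequality now gives
\[
\|\Lambda^{-1}T\|_F^2\le64\sum_{j,l}(z_jz_l)^{q(1-1/b)}\Theta_{jl}^2\le64\,n^{2-2/b}\Big(\sum_{j,l}|\Theta_{jl}|^{2b}\Big)^{1/b}.\qedhere
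\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coupling}}

Put $b=4a$. Let $q\ge\max(2b,L)$ be an integer, and set
\[
\epsilon_j^2=2C_1q^5\min(\theta,m_j^{1/4}).
\]
The integer $q$ and the absolute constant $C_1\ge1$ are chosen below.

\medskip\noindent\emph{Step 1: the coupling and the barrier.}
On an extension of the probability space, $dS_t=A_t^{1/2}d\beta_t$ for a standard Brownian motion $\beta$ in $\mathbb R^p$ (Ikeda and Watanabe, 1989, Theorem~II.7.1$'$). For any progressively measurable process $O_t$ of orthogonal matrices, $\int O_t\,d\beta_t$ is again a Brownian motion. Hence
\[
G=\int_0^\infty B_t^{1/2}O_t\,d\beta_t
\]
has law $N(0,\Sigma)$ and is independent of $\mathcal F_0$. Let $D_t=\int_0^t(A_s^{1/2}-B_s^{1/2}O_s)\,d\beta_s$, so that $D_\infty=S_\infty-G$, and write $d\langle D\rangle_t=\Gamma_t\,dt$.

For a vector $D$ with $|D_j|<\epsilon_j$ for all $j$, define
\[
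z_j=\frac{D_j^2}{\epsilon_j^2-D_j^2},\qquad\Phi(D)=\sum_jz_j^q,\qquad w_j(D)=\frac{z_j^{q-1}(1+z_j)^3}{\epsilon_j^2}.
\]
The function $z(y)=y^2/(1-y^2)$ satisfies $(z')^2=4z(1+z)^3$ and $z''\le8(1+z)^3$. Hence $\partial_j^2\Phi\le8q^2w_j$. Let $\tau$ be the first time at which $\Phi(D_t)=n$. Up to time $\tau$, $D_t$ stays in the compact set $\{\Phi\le n\}$, and It\^o's formula gives
\begin{equation}\label{eq:ito}
\E\Phi(D_{t\wedge\tau})\le4q^2\,\E\int_0^{t\wedge\tau}\sum_jw_j(D_s)(\Gamma_s)_{jj}\,ds .
\end{equation}

Fix $h>0$ and put $s_h=h\lfloor s/h\rfloor$. Let $O_s$ be a Borel choice of minimizer in \eqref{eq:procr} for $A_s$, $B_s$ and the weights $w(D_{s_h\wedge\tau})$. This defines $D$ recursively on successive intervals of length $h$. For $s<\tau$,
\begin{equation}\label{eq:delay}
\sum_jw_j(D_s)(\Gamma_s)_{jj}\le\bb_{w(D_s)}(A_s,B_s)+4\tr(A_s+B_s)\max_j|w_j(D_s)-w_j(D_{s_h})| .
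\end{equation}
The map $w$ is Lipschitz on $\{\Phi\le n\}$. Also $\tr(A_s+B_s)\le5p$, $\E\tr(A_s+B_s)\le2pe^{-s}$ and $\E|D_s-D_{s_h}|^2\le10ph$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:delay} contributes $O(\sqrt h)$ to \eqref{eq:ito}, uniformly in $t$. The implied constant may depend on everything except $h$.

\medskip\noindent\emph{Step 2: the drift.}
Fix $s<\tau$. Apply Lemma~\ref{lem:glue} to $W^{1/2}A_sW^{1/2}$ and $W^{1/2}B_sW^{1/2}$, with $w=w(D_s)$ and $I=\{j:z_j\le2\}$. On $I$ we have $w_j\le27z_j^{q-1}/\epsilon_j^2$. Bound the first term of $\gamma$ by Lemma~\ref{lem:base}. Bound the last by Lemma~\ref{lem:kyfan}, with $\Theta_{jl}=(A_s-B_s)_{jl}/(\epsilon_j\epsilon_l)$. This gives
\begin{equation}\label{eq:drift}
4q^2\,\bb_{w(D_s)}(A_s,B_s)\le\sum_jz_j^{q-1}x_j+Cq^2\theta^{-1}2^{-q/4}n^{3/2-1/b}\Big(\sum_{j,l}|\Theta_{jl}|^{2b}\Big)^{1/(2b)},
\end{equation}
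where $x_j=Cq^2\{v_j(s)+\theta(B_s)_{jj}\}/\epsilon_j^2$. Neither $x_j$ nor $\Theta$ depends on $D_s$.

Consider the first term. Put $\rho_s=e^{-s/(2q)}/q$, so that $\int_0^\infty\rho_s\,ds=2$. Since $\theta(B_s)_{jj}\le\sigma_j^2e^{-s}$, Lemma~\ref{lem:base} gives
\[
\|x_j\|_q\le C_1q^5\rho_s\sigma_j^2/\epsilon_j^2
\]
for an absolute constant $C_1\ge1$. We use this constant in the definition of $\epsilon_j$. The ratio $\sigma_j^2/\min(\theta,m_j^{1/4})$ equals $1$ for $j\in\mathcal C$ and $m_j^{3/4}$ otherwise. In both cases its $q$th power is at most $\theta^{-4a}m_j^a$. We have $z^{q-1}x\le\rho z^q+\rho^{1-q}x^q$, so the first term of \eqref{eq:drift} is at most $\rho_s\Phi(D_s)+\rho_s^{1-q}\sum_jx_j^q$. By \eqref{eq:cond},
\begin{equation}\label{eq:first}
\E\,\rho_s^{1-q}\sum_jx_j^q\le\rho_s\,2^{-q}\theta^{-4a-1}n .
\end{equation}

Consider the second term. Let $m=\min(m_j,m_l)$, so that $m\ge1/n$. By (M), $|(C_{i,s})_{jl}|\le4$ and $\E(C_{i,s})_{jl}^2\le4me^{-s}$. For $\xi=(A_s-B_s)_{jl}$, inequality \eqref{eq:bern} yields
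\[
\E|\xi|^{2b}\le(\E\xi^2)^{1/2}(\E|\xi|^{4b-2})^{1/2}\le C_ae^{-s/2}(m/n)^b .
\]
Now $m\le(m_jm_l)^{1/2}$, $\epsilon_j^2\ge\theta m_j^{1/4}$ and $b/4=a$. Therefore
\[
\E\sum_{j,l}|\Theta_{jl}|^{2b}\le C_ae^{-s/2}(n\theta^2)^{-b}\Big(\sum_jm_j^a\Big)^2\le C_ae^{-s/2}(n\theta^2)^{-b}(n/\theta)^2 .
\]
By Jensen's inequality, the second term of \eqref{eq:drift} has expectation at most
\begin{equation}\label{eq:second}
C_aq^22^{-q/4}\theta^{-3}ne^{-s/(4b)} .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Insert \eqref{eq:delay}--\eqref{eq:second} into \eqref{eq:ito} and apply Gronwall's inequality. For all $t$,
\[
\E\Phi(D_{t\wedge\tau})\le e^2\Big\{2^{1-q}\theta^{-4a-1}n+C_aq^22^{-q/4}\theta^{-3}n+O(\sqrt h)\Big\}.
\]
Choose $q=\lceil C_aL\rceil$ with a sufficiently large constant, and then choose $h$ small. The right side is then at most $n\theta$. Hence $\Pr(\tau<\infty)\le\theta$. On the event $\{\tau=\infty\}$ we have $|(S_\infty-G)_j|\le\epsilon_j$ for all $j$, which is \eqref{eq:concl}. \qed

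\subsection{Upper bounds in Theorems~\ref{thm:critical} and~\ref{thm:worst}}

\emph{Reduction to dyadic boxes.}
We may assume that $n\ge3$ and that there are at most $n^2$ centers. Attach to each observation an independent vector $\xi$ that is uniform on $[0,1]^K$, and let $P$ be the law of $(X,\xi)$. For a center $u$, let $F_{u,k}$ be the distribution function of $R_k=d_k(u_k,X_k)$, where $X_k$ here denotes the $k$th component of $X$. Define
\[
V^u_k=(1-\xi_k)F_{u,k}(R_k-)+\xi_kF_{u,k}(R_k).
\]
Each $V_k^u$ is uniform on $[0,1]$. Almost surely, $X\in\bar B(u,r)$ if and only if $V^u\in(0,t]$, where $t_k=F_{u,k}(r_k)$ and $(0,t]=\prod_k(0,t_k]$. So it is enough to couple the processes on the sets $\{V^u\in(0,t]\}$. We write $S$, $S^*$ and $G$ for the empirical, multiplier and Gaussian processes on these sets, and note that $\G_n^*=S^*-\bar\zeta S$.

Let $\ell=\lfloor\log_2n\rfloor$. Rounding $t$ down to the grid $2^{-\ell}\mathbb Z^K$ changes the set only within $K$ slabs $\{V_k^u\in J\}$, where $J$ is a dyadic interval of length $2^{-\ell}\le2/n$. By Bernstein's, Hoeffding's and Gaussian tail bounds, the following hold with probability at least $1-C/n$:
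\begin{itemize}
\item every such slab contains at most $C\log n$ observations;
\item $\max_i|\zeta_i|$, $\sqrt n|\bar\zeta|$ and all grid values of $|S|$ are at most $C\sqrt{\log n}$;
\item for every $l\ge\ell$, refining the rounding from $2^{-l}$ to $2^{-l-1}$ changes $G$ by at most $C2^{-l/2}\sqrt l$.
\end{itemize}
For the last item, each change has variance at most $K2^{-l}$, and there are at most $n^22^{K(l+2)}$ of them. Thus rounding $t$, and replacing $\G_n^*$ by $S^*$, costs at most
\begin{equation}\label{eq:round}
Cn^{-1/2}(\log n)^{3/2}.
\end{equation}

A dyadic box is a product of left-open dyadic subintervals of $(0,1]$ with lengths $2^{-l_1},\dots,2^{-l_K}$. Its level is $\max_kl_k$. We use four facts.
\begin{itemize}
\item There are at most $2^{K(l+1)}$ boxes of level $l$.
\item A box $Q$ of level $l$ has $P(V^u\in Q)\le2^{-l}$.
\item A point lies in at most $(l+1)^K$ boxes of level at most $l$.
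\item For $t$ on the grid, $(0,t]$ is a disjoint union of boxes of level at most $\ell$, with at most $K(l+1)^{K-1}$ of level $l$.
\end{itemize}
Suppose that, for every center and every $l\le\ell$, the coupling error on each box of level $l$ is at most $CL^{5/2}\min(\theta^{1/2},2^{-l/8})$. Summing over levels bounds the error at all grid points by
\begin{equation}\label{eq:sum}
CL^{K+5/2}\theta^{1/2}.
\end{equation}
A coupling on finitely many sets extends to the whole processes by conditional sampling. This preserves the independence of $G$ and the data in the bootstrap case.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:worst}]
Put $\theta=7^K(N/n)\log^K(en/N)$. If $\theta>1/e$, the bound is trivial. Otherwise $1\le L\le\log(n/N)$. Apply Theorem~\ref{thm:coupling} with $a=K+1$ to the functions $I\{V^{u_i}\in Q\}$, for all $i\le N$ and all boxes $Q$ of level $l\le\ell$, taking $m_j=2^{-l}$. Then $\sum_jm_j^a\le2^{K+1}N\le n/\theta$. The functions in $\mathcal C$ have level below $6L$, so their squares sum to at most $N(6L+1)^K\le n\theta$. Thus \eqref{eq:cond} holds.

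Outside an event of probability $\theta+C/n$, the error is at most the sum of \eqref{eq:round} and \eqref{eq:sum}. The term \eqref{eq:sum} has the stated order. So does \eqref{eq:round}, because $\log n=\log N+\log(n/N)$ and $(\log N)^{3/2}\le C\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
Suppose that $N_n\le\kappa n$, and fix a small $\theta>0$. Define a pseudometric on $\M$ by $\varrho(u,u')=\sum_kP|V_k^u-V_k^{u'}|$. It is separable because $L^1(P)$ is, and it is measurable by Fubini's theorem. For any box $Q$ and any $\delta>0$, the events $\{V^u\in Q\}$ and $\{V^{u'}\in Q\}$ differ with probability at most $4K\delta+\varrho(u,u')/\delta$. Hence they differ with probability at most $\theta^4$ if $\varrho(u,u')\le\theta^8/(16K)$. In that case we call $u$ and $u'$ close.

Put $\eta=\theta/\{3\kappa(6L+1)^K\}$. Choose finitely many points such that the set of centers close to one of them has $\nu$-measure at least $1-\eta$. Let the \emph{reference centers} be these points, together with those $U_i$, $i\le N_n$, that are close to none of them. By the strong law of large numbers, almost surely there are at most $3\eta\kappa n$ reference centers for all large $n$.

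Apply Theorem~\ref{thm:coupling} with $a=K+1$ to the following functions, where $Q$ ranges over the boxes of level $l\le\ell$.
\begin{itemize}
\item For a reference center $u$, take $I\{V^u\in Q\}$, with $m_j=2^{-l}$.
\item For any other $U_i$, choose a close reference center $u$ and take $I\{V^{U_i}\in Q\}-I\{V^u\in Q\}$, with $m_j=\min(2^{1-l},\theta^4)$.
\end{itemize}
For large $n$, all $m_j$ are at least $1/n$. We have $\sum_jm_j^a\le C(\kappa+1)n\le n/\theta$ if $\theta$ is small enough. Only functions of the first kind belong to $\mathcal C$, and their squares sum to at most $3\eta\kappa n(6L+1)^K=n\theta$. So \eqref{eq:cond} holds.

Each indicator $I\{V^{U_i}\in Q\}$ is a sum of at most two of these functions. By \eqref{eq:round} and \eqref{eq:sum}, almost surely
\[
\limsup_{n\to\infty}\max(\Delta_n,\Delta_n^*)\le CL^{K+5/2}\theta^{1/2}.
\]
Let $\theta\to0$ along a sequence.
\end{proof}

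\subsection{Lower bounds}

The obstruction is that counts are integers, as in the lattice example of Zhai (2018). We take $K=1$; for larger $K$, let the other factors be single points.

Define a \emph{block} of size $s$ to be the set $\{a_1,\dots,a_s\}\cup\{-1,1\}^s$ with the following metric. We put $d(\sigma,a_b)=1$ if $\sigma_b=1$, and all other distances between distinct points equal $2$. Then
\[
\bar B(\sigma,1)\setminus\bar B(\sigma,0)=\{a_b:\sigma_b=1\}.
\]
Let $z_b$ be the number of observations at $a_b$. Let $y_b=n\mu\{a_b\}+\sqrt n\,G(\{a_b\})$ be its Gaussian counterpart, where $G$ is the $\mu$-Brownian bridge. Any coupling at the centers $\bu$ extends to a coupling of $z$ and $y$. If $\sigma$ is one of the centers, then
\begin{equation}\label{eq:low}
\Big|\sum_{b:\sigma_b=1}(z_b-y_b)\Big|\le2\sqrt n\,\|\G_n-\G_\mu\|_\bu .
\end{equation}
We also use that a normal variable with variance at least $1/2$ lies at distance at least $1/4$ from $\mathbb Z$ with probability at least $1/3$. This follows from the Fourier series of its density modulo $1$.

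\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:worst}]
Let $s$ be the power of $2$ in $(N/2,N]$, and let $\mu$ be uniform on $a_1,\dots,a_s$. As centers take the rows of an $s\times s$ Hadamard matrix, with repetitions to make $N$. Since $\sum_b(z_b-y_b)=0$, inequality \eqref{eq:low} and the orthogonality of the rows give
\[
|z-y|^2\le16n\|\G_n-\G_\mu\|_\bu^2 .
\]
Each $y_b$ has variance $(n/s)(1-1/s)\ge1/2$. By Markov's inequality, with probability at least $1/5$, at least $s/6$ of the $y_b$ lie at distance at least $1/4$ from $\mathbb Z$. On that event $|z-y|^2\ge s/96$, whatever the coupling. Hence $\Delta_n(\bu)\ge c\sqrt{N/n}$. The last assertion of the theorem follows because adding centers cannot decrease $\Delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
By Strassen's theorem, the Prokhorov distance is the corresponding coupling error. The upper bound is trivial if $p/n>1/e$. Otherwise it is Theorem~\ref{thm:coupling} with $a=2$, $m_j=1$ and $\theta=p/n$. For the lower bound, apply the preceding argument with $N=p$ to the indicators of the sets $\{a_b:\sigma_b=1\}$.
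\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
The space consists of blocks numbered $j=1,2,\dots$ and one limit point. Distances within block $j$ are multiplied by $4^{-j}$. Every point of block $j$ is at distance $2\cdot4^{-j}$ from all later blocks and from the limit point. This is a countable compact metric space, and \eqref{eq:low} holds in each block.

Give block $j$ the mass $w=2^{-j}$, half of it uniform on the points $a_b$ and half uniform on the sign vectors. Its size is $s=\lfloor wn/2\rfloor$, for a large sample size $n=n_j$ chosen below. Then $\lambda=n\mu\{a_b\}$ lies in $[1,2]$.

We can write $y_b=\lambda+\sqrt\lambda\,g_b-\lambda g/\sqrt n$, where the $g_b$ are i.i.d.\ standard normal and $g$ is standard normal. Call $y$ \emph{good} if at least $s/4$ of its entries lie at distance at least $1/8$ from $\mathbb Z$. As $n\to\infty$, with probability tending to one, $y$ is good and $\sum_bz_b\le4s$. There are at most $2^{5s}$ nonnegative integer vectors $z$ with this sum bound.

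Fix such a $z$ and a good $y$, and let $\sigma$ be a uniform sign vector. We use symmetry, the contraction principle (Ledoux and Talagrand, 1991, Theorem~4.4) and the central limit theorem, in that order. For large $n$,
\begin{align*}
\Pr\Big\{\Big|\sum_{b:\sigma_b=1}(z_b-y_b)\Big|>2\sqrt n\Big\}
&\ge\tfrac12\Pr\{|\langle\sigma,z-y\rangle|>4\sqrt n\}\\
&\ge\tfrac14\Pr\{|\sigma_1+\dots+\sigma_{\lceil s/4\rceil}|>32\sqrt n\}\ge c_j,
\end{align*}
where $c_j>0$ depends only on $j$, because $n\le4s/w$.

Given the centers $U_1,\dots,U_{N_n}$, let $\psi_j$ be the probability, over $y$ alone, of the following event: $y$ is good, and for some $z$ as above the left side of \eqref{eq:low} is at most $2\sqrt n$ for every center that is a sign vector of block $j$. For fixed $z$ and good $y$, each center independently violates this bound with probability at least $c_jw/2$. Hence
\[
\E\psi_j\le2^{5s}\exp(-c_jwN_n/2)\le\exp(2wn-c_jwN_n/2).
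\]
Since $N_n/n$ is unbounded, we can choose $n_j>n_{j-1}$ so that $\E\psi_j$, $\Pr(y\text{ is not good})$ and $\Pr(\sum_bz_b>4s)$ are all at most $4^{-j}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\psi_j\le2^{-j}$ for all large $j$. For those $j$, inequality \eqref{eq:low} shows that every coupling has $\Pr\{\|\G_n-\G_\mu\|_\bu\le1\}\le3\cdot2^{-j}$ at $n=n_j$. Thus $\Delta_{n_j}\ge1-3\cdot2^{-j}$.
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
We may assume $\epsilon<1$. Let $q(\cdot)$ be the quantile function of $T(\G_\mu)$. In the bootstrap coupling, Markov's inequality shows that
\[
\Pr\{\|\G_n^*-\G_\mu\|_\bu>\epsilon\mid X_1,\dots,X_n\}\le\sqrt\epsilon
\]
with probability at least $1-\sqrt\epsilon$. Since $\G_\mu$ is independent of the data, on this event
\[
q(1-\alpha-\sqrt\epsilon)-\epsilon\le\hat q\le q(1-\alpha+\sqrt\epsilon)+\epsilon .
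\]
Now compare $T(\G_n)$ with these nonrandom bounds, using the coupling of $\G_n$ and $\G_\mu$. If one of the quantile levels falls outside $(0,1)$, the corresponding claim is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:own}]
Let $\mathbf X'$ be an independent copy of $\mathbf X$. With $\mathbf X'$ as centers, the claim holds for all $\alpha$ and $\epsilon$, by Theorem~\ref{thm:critical}(a), Proposition~\ref{prop:lip} and Fatou's lemma. We transfer it to the centers $\mathbf X$ by smoothing the maximum and interpolating.

For data $\mathbf x$, centers $\bu=(u_1,\dots,u_n)$ and $s\in\mathbb R$, let
\[
p_s(\mathbf x,\bu)=\Pr{}_{\!\zeta}\{\|\G_n^*\|_\bu\le\|\G_n\|_\bu+s\}.
\]
Then $\|\G_n\|_\bu\ge\hat q-s$ if and only if $p_s\ge1-\alpha$. Put $\kappa=n^{1/4}$ and
\[
\lambda_i=e^{\kappa(\|\G_n\|_{u_i}+s)},\qquad\lambda_i^*=e^{\kappa\|\G_n^*\|_{u_i}},\qquad
R_s(\mathbf x,\bu)=\E_\zeta\frac{\Lambda}{\Lambda+\Lambda^*},
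\]
where $\Lambda=\sum_i\lambda_i$ and $\Lambda^*=\sum_i\lambda_i^*$. Here $\E_\zeta$ is taken conditionally on the event $\{\max_i|\zeta_i|\le\log n\}$, whose probability tends to one. For each $\delta>0$, uniformly in $\mathbf x$ and $\bu$,
\[
p_{s-\delta}-o(1)\le R_s\le p_{s+\delta}+o(1).
\]
It therefore suffices to show, for every $s$ and every $g\in C^2[0,1]$, that
\begin{equation}\label{eq:decouple}
\E g\{R_s(\mathbf X,\mathbf X)\}-\E g\{R_s(\mathbf X,\mathbf X')\}\to0 .
\end{equation}

Changing one data point, with the centers fixed, multiplies each $\lambda_l$ and $\lambda_l^*$ by a factor in $[e^{-\eta},e^\eta]$, where $\eta=2\kappa n^{-1/2}\log n\to0$. Let $R^{(i)}$, $\Lambda_-$ and $\Lambda_-^*$ be computed without the $i$th center. Then
\[
R_s-R^{(i)}=\E_\zeta\frac{\lambda_i\Lambda_-^*-\lambda_i^*\Lambda_-}{(\Lambda+\Lambda^*)(\Lambda_-+\Lambda_-^*)} .
\]
This is the difference of two nonnegative terms whose sum is at most
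\[
\pi_i=\E_\zeta\frac{\lambda_i+\lambda_i^*}{\Lambda+\Lambda^*},\qquad\text{where }\sum_i\pi_i=1 .
\]
When one data point changes, each of the two terms changes by a factor in $[e^{-4\eta},e^{4\eta}]$, and $R^{(i)}$ changes by at most $C\eta$. Hence $\gamma_i=g(R_s)-g(R^{(i)})$ changes by at most $C_g\eta\pi_i$.

Now let $u_i=X_i'$ with probability $t$ and $u_i=X_i$ otherwise, independently for each $i$. Since $R^{(i)}$ does not involve $u_i$,
\[
\frac d{dt}\E g\{R_s(\mathbf X,\bu)\}=\sum_i\Big\{\E(\gamma_i\mid X_i'\text{ chosen})-\E(\gamma_i\mid X_i\text{ chosen})\Big\}.
\]
Exchange $X_i$ and $X_i'$ in the first expectation. The two expectations then have the same centers and differ only in the $i$th data point. So their difference is at most $C_g\eta\,\E(\pi_i\mid X_i\text{ chosen})$ in absolute value. The same exchange shows that the two conditional expectations of $\pi_i$ agree within a factor $e^{2\eta}$. Hence the $i$th summand is at most $C_g\eta\,\E\pi_i$ in absolute value. The derivative is therefore bounded by $C_g\eta$, and \eqref{eq:decouple} follows.
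\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=2pt}
\item Bansal, N., A. Laddha, and S. Vempala (2022). A unified approach to discrepancy minimization. In \emph{APPROX/RANDOM 2022}.
\item Bhatia, R., T. Jain, and Y. Lim (2019). On the Bures--Wasserstein distance between positive definite matrices. \emph{Expositiones Mathematicae} 37, 165--191.
\item Cattaneo, M. D., R. P. Masini, and W. G. Underwood (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.
\item Cattaneo, M. D., R. P. Masini, and W. G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
\item Cattaneo, M. D. and R. R. Yu (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.
\item Chen, Y. and P. Dubey (2024). DiPMInd: Distance profile based mutual independence testing for random objects. arXiv:2412.06766.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.
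\item Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45, 2309--2352.
\item Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\item Dubey, P., Y. Chen, and H.-G. M\"uller (2024). Metric statistics: Exploration and inference for random objects with distance profiles. \emph{Annals of Statistics} 52, 757--792.
\item Dudley, R. M. and W. Philipp (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. \emph{Z. Wahrsch. Verw. Gebiete} 62, 509--552.
\item Eldan, R., D. Mikulincer, and A. Zhai (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{Annals of Probability} 48, 2494--2524.
\item Ethier, S. N. and T. G. Kurtz (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
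\item Ikeda, N. and S. Watanabe (1989). \emph{Stochastic Differential Equations and Diffusion Processes} (2nd ed.). North-Holland.
\item Koml\'os, J., P. Major, and G. Tusn\'ady (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lovett, S. and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing} 44, 1573--1582.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22, 1679--1706.
\item Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.
\item Spencer, J. (1985). Six standard deviations suffice. \emph{Transactions of the American Mathematical Society} 289, 679--706.
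\item Wang, X., J. Zhu, W. Pan, J. Zhu, and H. Zhang (2024). Nonparametric statistical inference via metric distribution function in metric spaces. \emph{Journal of the American Statistical Association} 119, 2772--2784. Results are numbered as in arXiv:2107.07317.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probability Theory and Related Fields} 170, 821--845.
\end{list}

\end{document}
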